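# A Short Proof of the Convergence Rates of Random Smoothing Kernel Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (2023) state that kernel gradient descent with random smoothing learns a Sobolev function at a rate governed by the intrinsic dimension of the data. We give a short proof that treats polynomial and Gaussian noise, early stopping and weight decay together. Its main tools are Taylor's formula and Markov's inequality. It yields smaller logarithmic factors and needs only errors of finite variance. We also show that the statement is false in its printed generality: a Sobolev function can lose smoothness on a low-dimensional support, and the estimator can diverge on an irregular one. Our theorems make a correction for each failure.

## 1 Introduction

Random smoothing perturbs the inputs of a model and averages the outputs. In a kernel method this damps high frequencies, so a rough kernel behaves like a smooth one. Ding et al. (2023) quantify the effect for a target in the Sobolev space $W^{m_f}(\mathbb R^D)$, observed on a set $\Omega$ of intrinsic dimension $d$. Their main result (Theorems 4.1 and 4.2) asserts a squared error of order $n^{-2m_f/(2m_f+d)}$, multiplied by $(\log n)^{2m_f+1}$ for polynomial noise and by $(\log n)^{D+1}$ for Gaussian noise. We refer to the arXiv version throughout.

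Our aim is to simplify the proof. The assertion cannot be proved exactly as printed, because it has counterexamples (Section 5). With the estimator and tuning of Ding et al., read as in Remark 4.1, we obtain the following.

- **Lipschitz domains ($d=D$).** The asserted rates hold. For polynomial noise the logarithm disappears, leaving the optimal rate of Stone (1982).
- **Smooth compact manifolds ($d<D$).** The asserted rates hold for almost every translate of each $f^*\in W^{m_f}$, and for every $f^*\in W^{m_f+(D-d)/2}$. Already on a flat support, no estimator attains them for all $f^*\in W^{m_f}$. We determine the correct exponent.
- **Arbitrary supports.** The estimator can be inconsistent, even for a uniform design with $d=D=1$. Clipping its output removes the need for any regularity of the support, within the asserted logarithmic factors.

The proof has three ingredients. Early stopping and weight decay act through one parameter $\lambda$. By translation invariance, the error from finitely many augmentations is the error of one sample mean in a Hilbert space. Finally, smoothed functions are locally within $\sqrt\lambda$ of polynomials of degree $O(\log n)$, which controls both the variance and the passage from the sample to the population.

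Section 2 discusses earlier work and Section 3 defines the estimator. Sections 4 and 5 state the rates and the counterexamples, and Section 6 concludes. Appendices A–D contain the entire proof of the main theorems. Appendices E–G prove the complements.

## 2 Related Works

The only earlier argument we know for these rates is that of Ding et al. It uses metric entropy with constants tracked in the smoothness, peeling, a case analysis of the resulting inequalities, uniform convergence of empirical characteristic functions, and perturbation of inverse kernel matrices. It is carried out separately for each noise. Our main proof needs none of these steps.

Comparing gradient descent with ridge regression through a spectral filter is standard (Yao et al., 2007; Raskutti et al., 2014; Ali et al., 2019), and Ding et al. also do so. The effective dimension and the normalized covariance operator are used as in Caponnetto and De Vito (2007). Controlling the latter by a second moment is familiar from series estimation (Newey, 1997). Mourtada and Rosasco (2022) give an elementary analysis of ridge regression, but it loses powers of $1+1/(n\lambda)$, and here $n\lambda\to0$. Lin and Reimherr (2025) treat spectral algorithms with a fixed Gaussian kernel. The view of augmentation as feature averaging appears in Dao et al. (2019).

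Bounding kernel spectra by approximation follows Belkin (2018) and Altschuler et al. (2019). The trace inequality in our Step 2 is that of Janz et al. (2026, Theorem 1), and we include its proof. Localizing on a cover of the support comes from Hamm and Steinwart (2021), who study a clipped Gaussian kernel estimator. Tang et al. (2024) combine such a cover with Taylor polynomials.

The loss of $(D-d)/2$ derivatives under restriction is classical (Jonsson and Wallin, 1984). The better regularity of almost every trace is also known; see Aubry et al. (2010). Our lower bound uses the method of individual lower rates (Györfi et al., 2002, Chapter 3).

## 3 Random Smoothing Kernel Regression

### 3.1 Problem Setting

We observe $y_i=f^*(x_i)+\epsilon_i$ for $i\le n$, where the $x_i$ are i.i.d. with law $P$ and support $\Omega\subset\mathbb R^D$. The norms of $L_2(P)$, of its empirical version, and of $L_2(\mathbb R^D)$ are $\|\cdot\|_P$, $\|\cdot\|_n$ and $\|\cdot\|_2$.

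We normalize Fourier transforms by $g(x)=\int e^{i\omega\cdot x}\hat g(\omega)\,d\omega$. The space $W^m$ is defined by $\int(1+|\omega|^2)^m|\hat g|^2<\infty$. Sobolev spaces on subsets are defined by restriction, so we regard $f^*$ as a function on $\mathbb R^D$.

The kernel $K$ is real and stationary, with $\hat K$ positive and integrable. Its reproducing kernel Hilbert space $\mathcal H$ has norm $\|u\|^2=\int|\hat u|^2/\hat K$.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$. We always take $n$ large.

### 3.2 Random Smoothing with Early Stopping and Weight Decay

Let $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d. vectors, independent of the data, with characteristic function $\varphi$. Put

$$K_S(x)=N^{-2}\sum_{l,l'\le N}K(x+\varepsilon_l-\varepsilon_{l'}),\qquad \mathbf K=(K_S(x_i-x_j))_{i,j}.$$

Starting from $w_0=0$, the estimator is

$$w_{t+1}=(1-\alpha)w_t-\frac\gamma n(\mathbf Kw_t-y),\qquad f_t=\sum_iw_{t,i}K_S(\cdot-x_i).$$

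This is the iteration of Ding et al., who write it for $\sqrt{\mathbf K}w_t$. Here $\gamma>0$ is a constant with $\gamma K_S(0)\le1/2$, and $\alpha\in[0,1/2]$ is the weight decay. Define

$$\lambda=(\alpha+1/t)/\gamma .$$

## 4 Main Results

### 4.1 Assumptions

**Assumption 4.1.** The errors $\epsilon_i$ are i.i.d., independent of the inputs, with mean zero and variance $\varsigma^2<\infty$.

**Assumption 4.2.** $\hat K(\omega)\asymp(1+|\omega|^2)^{-m_0}$, where $m_0>D/2$.

**Assumption 4.3 (Smoothing noise).** One of the following holds.

- *Polynomial noise:* $|\varphi(\omega)|^2\asymp(1+\sigma^2|\omega|^2)^{-m_\varepsilon}$, uniformly in $\sigma$ and $m_\varepsilon$.
- *Gaussian noise:* $|\varphi(\omega)|^2=e^{-\sigma^2|\omega|^2}$.

**Assumption 4.4 (Intrinsic dimension).** For some $0<d\le D$ and all $r\in(0,1)$, the set $\Omega$ is covered by $Cr^{-d}$ balls of radius $r$.

**Assumption 4.5 (Smoothness $s$).** We have $s>d/2$. For $j\ge0$ there are real functions $g_j$, with $\hat g_j$ supported in $|\omega|\le2^j$, such that $\|g_j\|_2\le C$ and $\|f^*-g_j\|_P\le C2^{-js}$.

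**Assumption 4.6 (Regular support).** The dimension $d$ is an integer. For each $x\in\Omega$ there is a smooth map $\psi_x:[0,1]^d\to\Omega$, affine if $d=D$, with $\psi_x(0)=x$ and

$$\int_{[0,1]^d}F\circ\psi_x\le C\int F\,dP\qquad\text{for all }F\ge0.$$

The constant $C$ and the derivatives of $\psi_x$ of each order are bounded uniformly in $x$.

Assumption 4.6 holds when $P$ has a density bounded below on a bounded Lipschitz domain: place a parallelepiped in an interior cone at $x$. By a finite atlas, it also holds for such a density on a compact smooth submanifold, with or without boundary.

The next proposition converts ordinary smoothness into Assumption 4.5.

**Proposition 4.1.** *Let $s>d/2$. Assumption 4.5 holds in each of these cases.*

*(a) $f^*\in W^{s+(D-d)/2}$, and every ball of radius $r$ has $P$-measure at most $Cr^d$.*

*(b) $f^*=f(\cdot+z)$, where $f\in W^s$, $s>D/2$, and $z$ lies outside a Lebesgue null set depending on $f$ and $P$.*

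For $d=D$ and a bounded density, case (a) with $s=m_f$ is the smoothness hypothesis of Ding et al.

### 4.2 Low Intrinsic Dimension Space

Put $h=n^{-1/(2s+d)}$, so that $h^{2s}=h^{-d}/n$. Each theorem specifies a reference value $\lambda_n$ and requires

$$n^{-C}\lambda_n\lesssim\lambda\lesssim\lambda_n,\qquad N\ge1/\lambda. \tag{1}$$

The condition on $\lambda$ covers both regimes:

1. early stopping, with $\alpha=0$ and $t\asymp1/\lambda_n$;
2. weight decay, with $\alpha\asymp\lambda_n/n$ and $t\gtrsim\log n/|\log(1-\alpha)|$.

**Theorem 4.1 (Polynomial smoothing).** *Let Assumptions 4.1–4.6 hold with polynomial noise of order*

$$m_\varepsilon=2d^{-1}\big(2D\max(m_0,s)+m_0d\big)\log n-m_0.$$

*If $d=D$, take $\sigma\asymp1$. If $d<D$, take $n^\nu\le\sigma\lesssim n^\nu$, where*

$$\nu=-\frac{U}{(2s+d)(U+\Delta)},\quad U=(4D-2d)(m_0+m_\varepsilon)+Dd,\quad \Delta=\frac{2dm_\varepsilon}{\log n}-4m_0D.$$

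*If (1) holds with $\lambda_n=h^{2(m_0+m_\varepsilon)}\sigma^{-2m_\varepsilon}$, then*

$$\|f_t-f^*\|_P^2=O_{\mathbb P}\big(n^{-2s/(2s+d)}(\log n)^{D-d}\big).$$

**Theorem 4.2 (Gaussian smoothing).** *Let Assumptions 4.1–4.6 hold with Gaussian noise and $\sigma\asymp h$. If (1) holds with $\lambda_n=h^{2(m_0+s)}$, then*

$$\|f_t-f^*\|_P^2=O_{\mathbb P}\big(n^{-2s/(2s+d)}(\log n)^{D-d/2}\big).$$

**Theorem 4.3 (Arbitrary supports).** *Suppose $|f^*|\le L$ on $\Omega$. Without Assumption 4.6, both bounds hold for $\bar f_t=\max(-L,\min(L,f_t))$ with one more factor of $\log n$.*

For $s=m_f>D/2$, these are the parameters of Ding et al. Our logarithmic exponents are smaller than theirs, even in Theorem 4.3. Their requirement $N>N_0$ implies $N\ge1/\lambda$ (Remark D.1).

**Remark 4.1.** Three points in the printed statements need interpretation.

- Their condition (C1) is printed for $\varphi$, but their proofs and stopping time use it for $|\varphi|^2$. We follow the proofs. The noise laws are the same, with $m_\varepsilon$ doubled.
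- Their lower bound on $t$ under weight decay is negative unless $\log(1-\alpha)$ is read in absolute value. Their Gaussian $\alpha$ also contains an undefined $m_\varepsilon$. Any fixed nonnegative value of it satisfies (1).
- For $d<D$ they write $\sigma\asymp n^\nu$. A constant factor in $\sigma$ changes their $t$ by a power of $n$ and can make it bounded, so we fix the lower constant to be $1$.

### 4.3 Tensor Reproducing Kernel Hilbert Space

On boxes, the same argument gives the tensor rate of Ding et al. Let $\pi(\omega)=\prod_j(1+\omega_j^2)^{1/2}$.

**Theorem 4.4 (Tensor polynomial smoothing).** *Let Assumption 4.1 hold, with $P$ uniform on a finite union of nondegenerate axis-parallel boxes. Suppose*

$$\hat K\asymp\pi^{-2m_0},\qquad|\varphi|^2\asymp\pi^{-2m_\varepsilon},\qquad\int\pi^{2s}|\hat f^*|^2<\infty,$$

*where $m_0,s>1/2$ and $m=m_0+m_\varepsilon\ge s$ are fixed. If $\lambda=R^{-2m}$ with $R=n^{1/(2s+1)+o(1)}$, and $N\ge1/\lambda$, then*

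$$\|f_t-f^*\|_P^2=O_{\mathbb P}\big(R^{-2s}+R(\log R)^{D-1}/n\big).$$

Taking $R^{2s+1}\asymp n(\log n)^{-(D-1)-1/(2m)}$ gives the $\lambda$ used in their proof and the rate they state. Dropping $1/(2m)$ from this choice improves the rate.

## 5 Counterexamples

Both examples have a uniform design and standard normal errors. In each, the target can be given Sobolev smoothness exactly $m_f$ by adding a function supported far from $\Omega$.

**Proposition 5.1 (Loss of smoothness).** *Let $\Omega=[0,1]^d\times\{0\}^{D-d}$ with $1\le d<D$. Let $m_f>D/2$ and $s=m_f-(D-d)/2$. For every sequence of estimators $\tilde f_n$ there is a fixed $f^*\in W^{m_f}$ such that $\|\tilde f_n-f^*\|_P^2$ is not $O_{\mathbb P}(n^{-b})$ for any $b>2s/(2s+d)$.*

Since $s<m_f$, this contradicts both printed theorems. By Proposition 4.1(a), our theorems attain the exponent $2s/(2s+d)$, which is therefore sharp. The original proof fails in its Lemma D.1, which uses $\|g\|_P\lesssim\|g\|_2$ for a singular measure $P$.

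**Proposition 5.2 (Irregular support).** *Let $D=d=1$, and tune polynomial smoothing as in Theorem 4.1, with $\sigma=1$, $\alpha=0$ and $t\asymp1/\lambda_n$. There is a compact set $\Omega$ of positive length such that, if $f^*=0$ on $\Omega$, then*

$$\mathbb P(\|f_t-f^*\|_P\ge1)\ge c>0$$

*for infinitely many $n$ and all $N$ sufficiently large depending on $n$.*

Thus Assumption 4.6 cannot be deleted from Theorem 4.1.

## 6 Conclusions and Discussion

The noise enters the proof through two estimates: $\varphi$ is not too small below frequency $c/h$, and smoothed functions have small Taylor remainders. Other noise laws can be treated by checking these estimates, which form Lemma D.1.

We have not determined the weakest geometric condition under which clipping is unnecessary. We have proved the tensor rate only on unions of boxes.

## Appendix A. Analysis of Gradient Update

Put

$$\Phi_N(x)=N^{-1}\sum_{l\le N}K(\cdot-x-\varepsilon_l),\qquad S_Nv(x)=\langle v,\Phi_N(x)\rangle.$$

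Then $K_S(x-x')=\langle\Phi_N(x),\Phi_N(x')\rangle$. Hence $f_t=S_Nu_t$, where $u_t=\sum_iw_{t,i}\Phi_N(x_i)$.

Define $A:\mathcal H\to(\mathbb R^n,\|\cdot\|_n)$ by $Av=(S_Nv(x_i))_i$. The operator $T=A^*A=n^{-1}\sum_i\Phi_N(x_i)\otimes\Phi_N(x_i)$ has spectrum in $[0,K_S(0)]$. Write

$$Q_n(v)=\|S_Nv\|_n^2+\lambda\|v\|^2=\langle v,(T+\lambda)v\rangle,\qquad \mathrm{df}=\operatorname{tr}\,T(T+\lambda)^{-1}.$$

**Lemma A.1.** *For every $u\in\mathcal H$, with expectation over the errors only,*

$$\mathbb E_\epsilon Q_n(u_t-u)\le8\|f^*-S_Nu\|_n^2+2\lambda\|u\|^2+4\varsigma^2\,\mathrm{df}/n.$$

*Proof.* The update reads $u_{t+1}=(1-\alpha-\gamma T)u_t+\gamma A^*y$. Thus $u_t=q(T)A^*y$, where

$$q(z)=\gamma\sum_{j=0}^{t-1}(1-a)^j,\qquad a=\alpha+\gamma z\in[0,1].$$

Summing the series and using $(1-a)^t\le(1+at)^{-1}$ gives

$$\frac{\gamma}{a+1/t}\le q(z)\le\gamma\min(t,1/a)\le\frac{2\gamma}{a+1/t}.$$

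Since $a+1/t=\gamma(z+\lambda)$ and $\gamma z\le a$,

$$0\le q(z)\le\frac2{z+\lambda},\qquad0\le1-zq(z)\le\frac\lambda{z+\lambda}. \tag{2}$$

Let $b=(f^*(x_i)-S_Nu(x_i))_i$ and $\Gamma=(T+\lambda)^{1/2}q(T)A^*$. Then

$$(T+\lambda)^{1/2}(u_t-u)=-(T+\lambda)^{1/2}(1-Tq(T))u+\Gamma b+\Gamma\epsilon.$$

By (2), the first term has squared norm at most $\lambda\|u\|^2$, and $\Gamma\Gamma^*\preceq4T(T+\lambda)^{-1}$. So $\|\Gamma b\|^2\le4\|b\|_n^2$. The last term is centered and has second moment $\varsigma^2\operatorname{tr}(\Gamma\Gamma^*)/n\le4\varsigma^2\mathrm{df}/n$. ∎

## Appendix B. Error of Data Augmentation

Let $\Phi(x)=\mathbb EK(\cdot-x-\varepsilon_1)$ and $Sv(x)=\langle v,\Phi(x)\rangle=\mathbb Ev(x+\varepsilon_1)$. Thus $\widehat{Sv}=\varphi\hat v$.

Translations are isometries of $\mathcal H$, so $\delta=\|\Phi_N(x)-\Phi(x)\|$ does not depend on $x$. The vector $\Phi_N(x)$ is an average of $N$ i.i.d. vectors of squared norm $K(0)$, so $\mathbb E\delta^2\le K(0)/N$. For $N\ge1/\lambda$, therefore,

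$$\sup_x|S_Nv(x)-Sv(x)|\le\delta\|v\|\quad\text{for all }v\in\mathcal H,\qquad\delta^2=O_{\mathbb P}(\lambda). \tag{3}$$

If $N$ depends on the inputs, apply this argument conditionally on them.

## Appendix C. A Comparison Theorem

Let $N\ge1/\lambda$. Suppose that a nonrandom $u\in\mathcal H$ and numbers $a_n,M$ satisfy

$$\|f^*-Su\|_P^2+\lambda\|u\|^2\lesssim a_n,\qquad\mathrm{df}=O_{\mathbb P}(M). \tag{4}$$

We have $\mathbb E\|f^*-Su\|_n^2=\|f^*-Su\|_P^2$. Lemma A.1, (3) and Markov's inequality then give

$$Q_n(u_t-u)=O_{\mathbb P}(a_n+M/n). \tag{5}$$

It remains to compare $Q_n$ with $Q(v)=\|Sv\|_P^2+\lambda\|v\|^2$.

**Theorem C.1.** *Suppose that, for some $B=o(\sqrt n)$,*

$$\sup_\Omega|Sv|^2\le B\,Q(v)\qquad\text{for all }v\in\mathcal H. \tag{6}$$

*Then $\sup_{v\neq0}Q(v)/Q_n(v)=O_{\mathbb P}(1)$. If (4) also holds, then $\|f_t-f^*\|_P^2=O_{\mathbb P}(a_n+M/n)$.*

*Proof.* Give $\mathcal H$ the Hilbert norm $Q^{1/2}$, and let $Z_i$ represent the functional $v\mapsto Sv(x_i)$ in this inner product. By (6), $Q(Z_i)\le B$. Independence gives, in the corresponding Hilbert–Schmidt norm,

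$$\mathbb E\Big\|\frac1n\sum_iZ_i\otimes Z_i-\mathbb E(Z_1\otimes Z_1)\Big\|_{\rm HS}^2\le\frac{B^2}n\to0.$$

So, with probability tending to one, $\big|\|Sv\|_n^2-\|Sv\|_P^2\big|\le Q(v)/2$ for all $v$. On that event,

$$Q(v)\le2\|Sv\|_n^2+2\lambda\|v\|^2\le4(1+\delta^2/\lambda)\,Q_n(v).$$

By (3), this proves the first claim. The second follows from the first, (3)–(5), and

$$\|f_t-f^*\|_P\le\|S(u_t-u)\|_P+\|Su-f^*\|_P+\delta\big(\|u_t-u\|+\|u\|\big).\qquad∎$$

## Appendix D. Proof of Theorems 4.1 and 4.2

By Cauchy–Schwarz, $\int|\hat v|\le K(0)^{1/2}\|v\|$. Hence every $j$-th derivative of $Sv$ along unit vectors is bounded by $b_j\|v\|$, where

$$b_j=K(0)^{1/2}\sup_\omega|\omega|^j|\varphi(\omega)|\le\begin{cases}C\sigma^{-j}&\text{(polynomial noise, }j\le m_\varepsilon),\\ C\sqrt{j!}\,\sigma^{-j}&\text{(Gaussian noise).}\end{cases} \tag{7}$$

The specific tuning is used only in the following lemma.

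**Lemma D.1.** *There are $c>0$, an integer $k\asymp\log n$ and a radius $r$ such that*

$$\text{(i)}\ \ \frac{\lambda}{\hat K|\varphi|^2}\lesssim h^{2s}\ \text{ on }|\omega|\le c/h,\qquad\text{(ii)}\ \ \frac{b_kr^k}{k!}\le\sqrt\lambda.$$

*Here $r\asymp h\log n$ for polynomial noise and $r\asymp h\sqrt{\log n}$ for Gaussian noise. If $d<D$, then $\sigma\asymp h$ and $\lambda\ge n^{-C}$.*

*Proof. Gaussian noise.* We have $\sigma\asymp h$ and $\lambda\ge n^{-C}$. On $|\omega|\le1/h$ we have $\hat K|\varphi|^2\gtrsim h^{2m_0}$, which gives (i). Take $k=\lceil\log n\rceil$ and $r=c'\sigma\sqrt k$. Since $k!\ge(k/e)^k$, the left side of (ii) is at most $C(c'\sqrt e)^k$. This is below $\sqrt\lambda$ for a small constant $c'$.

*Polynomial noise.* On $|\omega|\le c/h$, with $c\le1$,

$$\frac{\lambda}{\hat K|\varphi|^2}\lesssim(h^2/\sigma^2+c^2)^{m_\varepsilon}. \tag{8}$$

If $d=D$, then $h/\sigma\to0$. Since $m_\varepsilon\asymp\log n$, a small $c$ gives (i).

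If $d<D$, then $U\sim(4D-2d)m_\varepsilon$ and

$$\Delta\to\Delta_\infty=8D\max(m_0,s)-4m_0(D-d)>4Ds.$$

Hence $h/n^\nu=h^{\Delta/(U+\Delta)}\asymp1$, which gives $\sigma\asymp h$ and $\lambda\ge n^{-C}$. As $\sigma\ge n^\nu$, the right side of (8) is at most

$$(h/n^\nu)^{2m_\varepsilon}(1+Cc^2)^{m_\varepsilon}\le h^{\Delta_\infty/(2D-d)+o(1)}\,n^{C'c^2}.$$

Since $\Delta_\infty/(2D-d)>2s$, a small $c$ again gives (i).

For (ii), take $k=\lfloor m_\varepsilon\rfloor$ and $r=c'kh$. Then $b_kr^k/k!\le C(ec')^k(h/\sigma)^k$, whereas (1) gives $\sqrt\lambda\ge n^{-C}(h/\sigma)^k$. A small $c'$ suffices. ∎

We now verify (4) and (6).

**Step 1: approximation.** Choose $j$ with $c/(2h)<2^j\le c/h$, and set $\hat u=\hat g_j/\varphi$. Then $Su=g_j$. By Assumption 4.5 and (i),

$$\|f^*-Su\|_P^2+\lambda\|u\|^2=\|f^*-g_j\|_P^2+\int\frac{\lambda|\hat g_j|^2}{\hat K|\varphi|^2}\lesssim h^{2s}.$$

**Step 2: effective dimension.** Cover $\Omega$ by $Cr^{-d}$ balls of radius $r$. By (7), the functionals $v\mapsto\partial^\mu Sv(z)$, with $z$ a center and $|\mu|<k$, are bounded. Their representers span a space $V\subset\mathcal H$ of dimension at most $M=Cr^{-d}k^D$.

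If $v\perp V$, the Taylor polynomial of $Sv$ of degree less than $k$ vanishes at every center. By (ii), $|Sv|\le\sqrt\lambda\|v\|$ on $\Omega$. Equivalently,

$$\operatorname{dist}(\Phi(x),V)\le\sqrt\lambda\qquad(x\in\Omega). \tag{9}$$

Compute $\mathrm{df}$ in an orthonormal basis adapted to $V\oplus V^\perp$. Use $T(T+\lambda)^{-1}\preceq I$ for the basis vectors in $V$, and $T(T+\lambda)^{-1}\preceq T/\lambda$ for the others. This gives

$$\mathrm{df}\le M+\frac1{n\lambda}\sum_i\operatorname{dist}(\Phi_N(x_i),V)^2\le M+(1+\delta/\sqrt\lambda)^2=O_{\mathbb P}(M).$$

**Step 3: the pointwise bound.** Since $s>d/2$, we can fix $\eta>0$ so that $\rho=hn^{-\eta}$ satisfies $\rho^{-d}(\log n)^{2d}=o(\sqrt n)$. Let $x\in\Omega$ and $G=(Sv)\circ\psi_x$. For a suitable $\ell\lesssim\log n$, the Taylor polynomial $p$ of $G$ at $0$ of degree less than $\ell$ satisfies

$$|G-p|\le\sqrt\lambda\|v\|\quad\text{on }[0,\rho]^d.$$

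There are two cases.

- If $d=D$, the affine map $\psi_x$ sends this cube into the ball of radius $C\rho\le r$ about $x$. Take $\ell=k$ and use (ii).
- If $d<D$, the chain rule and (7) bound the remainder by $C_\ell(\rho/h)^\ell\|v\|=C_\ell n^{-\eta\ell}\|v\|$. Since $\lambda\ge n^{-C}$, a large fixed $\ell$ works.

The orthonormal Legendre polynomial of degree $j$ on $[0,\rho]$ has squared value $(2j+1)/\rho$ at $0$. These values sum to $\ell^2/\rho$ over $j<\ell$. Expand $p$ in products of these polynomials. Cauchy–Schwarz and Assumption 4.6 give

$$|Sv(x)|^2=p(0)^2\le(\ell^2/\rho)^d\int_{[0,\rho]^d}p^2\lesssim(\ell^2/\rho)^d\big(\|Sv\|_P^2+\lambda\|v\|^2\big).$$

This is (6).

Theorem C.1 now gives $\|f_t-f^*\|_P^2=O_{\mathbb P}(h^{2s}+r^{-d}k^D/n)$. Substituting the two values of $r$ proves Theorems 4.1 and 4.2. ∎

**Proof of Proposition 4.1.** Let $g_j$ be the truncation of $f^*$ to the frequencies $|\omega|\le2^j$, so that $\|g_j\|_2\le\|f^*\|_2$.

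(a) Choose a Schwartz function $\chi$ whose convolution operator is the identity on frequencies $|\omega|\le2$, and put $\chi_j=2^{jD}\chi(2^j\cdot)$. Summing over dyadic annuli, the ball condition gives

$$\sup_z\int|\chi_j(x-z)|\,dP(x)\lesssim2^{j(D-d)}.$$

The function $e_j=g_{j+1}-g_j$ equals $\chi_j*e_j$, so $e_j^2\lesssim|\chi_j|*e_j^2$ by Cauchy–Schwarz. Therefore

$$\|e_j\|_P^2\lesssim2^{j(D-d)}\|e_j\|_2^2\lesssim2^{-2js}.$$

Since $s+(D-d)/2>D/2$, we have $g_j\to f^*$ uniformly. Summing the geometric tail proves the claim.

(b) Let $F_j$ be the truncation of $f$, so that $g_j=F_j(\cdot+z)$. By Tonelli and Plancherel,

$$\int\sum_j4^{js}\|(f-F_j)(\cdot+z)\|_P^2\,dz=\sum_j4^{js}\|f-F_j\|_2^2\lesssim\|f\|_{W^s}^2.$$

The sum inside the integral is thus finite for almost every $z$. ∎

**Remark D.1.** Ding et al. take $N_0=4n^2/\eta_n^2$, where $\eta_n$ is the least eigenvalue of the Gram matrix of the $\Phi(x_i)$. Since $\dim V<n$, some unit vector $a\in\mathbb R^n$ satisfies $\sum_ia_i\Phi(x_i)\perp V$. By (9), $\eta_n\le\|\sum_ia_i\Phi(x_i)\|^2\le n\lambda$. Hence $N_0\ge4/\lambda^2\ge1/\lambda$.

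## Appendix E. Proof of Theorem 4.3

We use two classical facts. The positivity sets of a $J$-dimensional function space have VC dimension at most $J$ (Dudley, 1978). For a class of VC dimension at most $J$, with probability at least $1-1/n$, every set $E$ in the class satisfies

$$P(E)\le2P_n(E)+CJ\log n/n,$$

where $P_n$ is the empirical law. This is the relative deviation inequality of Vapnik and Chervonenkis combined with Sauer's lemma; see Boucheron et al. (2005, Theorem 5.1).

Steps 1 and 2 do not use Assumption 4.6, so (5) holds with $a_n=h^{2s}$. Let $v=u_t-u$ and $p=S\Pi v$, where $\Pi$ is the orthogonal projection onto $V$. By (3) and (9),

$$\sup_\Omega|S_Nv-p|\le(\delta+\sqrt\lambda)\|v\|.$$

Consequently $\|p\|_n^2$ and $\|f_t-f^*-p\|_P^2$ are both $O_{\mathbb P}(h^{2s}+M/n)$.

Apply the two facts to the span of $SV$ and the constants. With probability at least $1-1/n$,

$$\|\min(|p|,2L)\|_P^2=\int_0^{2L}2z\,P(|p|>z)\,dz\le2\|p\|_n^2+CL^2M\log n/n.$$

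The inequality $|\bar f_t-f^*|\le\min(|p|,2L)+|f_t-f^*-p|$ on $\Omega$ completes the proof. ∎

## Appendix F. Proof of Theorem 4.4

Take $\hat u=\hat f^*\mathbf 1_{\{\pi\le R\}}/\varphi$. Since $m\ge s$, Plancherel gives $\|f^*-Su\|_P^2+\lambda\|u\|^2\lesssim R^{-2s}$.

An interval $I$ has a linear extension operator bounded both from $L_2(I)$ to $L_2(\mathbb R)$ and from $W^m(I)$ to $W^m(\mathbb R)$ (Stein, 1970, Chapter VI, and interpolation). The tensor product of these operators extends $Sv$ from any one of the boxes to a function $G$ with

$$\int(1+\lambda\pi^{2m})|\hat G|^2\lesssim Q(v).$$

Cauchy–Schwarz gives (6) with

$$B\lesssim\int\frac{d\omega}{1+(\pi(\omega)/R)^{2m}}\lesssim R(\log R)^{D-1}=o(\sqrt n).$$

For the integral, sum over dyadic levels of $\pi$, using $2m>1$ and $\operatorname{vol}\{\pi\le z\}\lesssim z(\log z)^{D-1}$ for $z\ge2$.

By (3), (6) and the first claim of Theorem C.1,

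$$\mathrm{df}=\frac1n\sum_i\sup_{v\ne0}\frac{|S_Nv(x_i)|^2}{Q_n(v)}=O_{\mathbb P}(B).$$

The second claim of Theorem C.1 gives the result. ∎

## Appendix G. Proof of the Counterexamples

### G.1 Proof of Proposition 5.1

Fix $\phi\in C_c^\infty((-\frac12,\frac12)^D)$ with $\phi(0)\ne0$. For $j\ge1$, divide $[2^{-j},2^{1-j}]^d\times\{0\}$ into $M_j=(2^{-j}/h_j)^d$ cubes of side $h_j=2^{-j^2}$, with centers $z_{jl}$. The functions

$$\phi_{jl}=h_j^s\,\phi\big((\cdot-z_{jl})/h_j\big)$$

have disjoint supports, and $\beta_j=\|\phi_{jl}\|_P^2\asymp h_j^{2s+d}$.

For signs $\xi_{jl}$, let $f_\xi=\sum_j\sum_l\xi_{jl}\phi_{jl}$. For each integer $m\ge0$, the $j$-th block has squared $W^m$ norm $O(M_jh_j^{2s+D-2m})$. Hölder's inequality on the Fourier side extends this to $m=m_f$, where the bound is $O(2^{-jd})$. Thus $f_\xi\in W^{m_f}$.

Choose the signs independently and uniformly, and take $n_j=\lfloor1/(4\beta_j)\rfloor$. Flipping $\xi_{jl}$ changes the law of the sample by Kullback–Leibler divergence $2n_j\beta_j\le1/2$. By Pinsker's inequality, every guess of $\xi_{jl}$ is wrong with probability at least $1/4$.

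Guess the sign of $\langle\tilde f_{n_j},\phi_{jl}\rangle_P$. With probability at least $1/8$, at least $M_j/8$ guesses are wrong. Bessel's inequality then gives

$$\|\tilde f_{n_j}-f_\xi\|_P^2\ge M_j\beta_j/8=n_j^{-2s/(2s+d)-o(1)}.$$

Let $p_j(\xi)$ be the conditional probability of this inequality given $\xi$. Since $\mathbb Ep_j\ge1/8$, the reverse Fatou lemma provides a fixed $\xi$ with $\limsup_jp_j(\xi)\ge1/8$. ∎

### G.2 Proof of Proposition 5.2

Choose integers $n_j\ge2$ such that $\tau_j=n_j^{-1/(5(2s+1))}$ satisfies $\tau_{j+1}\le\tau_j^8$. Put

$$J_j=[\tau_j^4,2\tau_j^4],\qquad I_j=[\tau_j^3,\tau_j^3+1/n_j],\qquad\Omega=\{0\}\cup\bigcup_j(I_j\cup J_j).$$

Take $n=n_j$ large. Write $\tau=\tau_j$, $m=m_0+m_\varepsilon\asymp\log n$ and $k=\lfloor m_\varepsilon\rfloor$. Then $\sqrt\lambda\asymp\tau^{5m}$, and

$$\Omega\setminus I_j\subset[0,2\tau^4]\cup[\tau^{1/2},\infty).$$

With probability bounded below, $I_j$ contains no input and each of the $2k$ equal subintervals of $J_j$ contains one. Condition on such inputs. Among them are $k$ points of $J_j$ separated by at least $\tau^4/(2k)$.

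First run the algorithm with $\Phi$ in place of $\Phi_N$. Its output has the form $\sum_i\ell_i(x)y_i$. We bound these weights from below by testing them on

$$g(x)=\left(\frac{\sin^2(x/\tau^2)}{x/\tau^2}\right)^b,$$

where $b$ is a large fixed integer. We have $g\asymp\tau^b$ on $I_j$, while $|g(x_i)|\le\tau^{3b/2}$ for all $i$. Also $\|g\|_2\lesssim1$, and $\hat g$ is supported in $|\omega|\le2b/\tau^2$. So $g=Su$ with $\|u\|\le\tau^{-(2+o(1))m}$.

Now $g-\sum_i\ell_i\,g(x_i)=Sv$, where $v=(1-Tq(T))u$. By (2), $\|v\|\le\|u\|$ and $|Sv(x_i)|\le\sqrt{n\lambda}\|u\|$. Lagrange interpolation at the $k$ separated inputs, with (7) for the remainder, gives

$$\sup_{I_j}|Sv|\le\Big(k(4k/\tau)^k\sqrt{n\lambda}+C(2\tau^3)^k\Big)\|u\|\le\tau^{(1-o(1))m}=o(\tau^b).$$

Hence $\sum_i\ell_i(x)g(x_i)\gtrsim\tau^b$ on $I_j$. By Cauchy–Schwarz, $\sum_i\ell_i(x)^2\gtrsim\tau^{-b}/n$ there.

For the actual labels $y_i=\epsilon_i$, the squared error $Z=\|\sum_i\ell_i\epsilon_i\|_P^2$ therefore has conditional mean at least $c\tau^{-b}/n^2$. This tends to infinity when $b$ is large enough. As $Z$ is a nonnegative Gaussian quadratic form, $\mathbb E_\epsilon Z^2\le3(\mathbb E_\epsilon Z)^2$. The Paley–Zygmund inequality gives $Z\ge\mathbb E_\epsilon Z/2$ with conditional probability at least $1/12$.

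Finally, for fixed $n$, Appendix B gives $\delta\to0$ in probability as $N\to\infty$. The iterate $f_t$ is a polynomial in the kernel values, so it converges uniformly in probability to the output just analyzed. This proves the claim for all sufficiently large $N$. ∎
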